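\documentclass[12pt,letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\prob}{\mathrm{P}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\col}{col}

\begin{document}
\title[Optimal Error Bounds for Neural Network Quantization]{Multiscale Algorithms and Optimal Error Bounds for Neural Network Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Post-training quantization replaces the weights of a network by elements of a discrete alphabet while preserving its outputs on $m$ calibration points. For an $L$-layer ReLU network of width $N$ with Gaussian weights, Zhang and Saab obtained a relative square error of order $m(\log N)^{L+1}/N$, using about $\log\log N$ bits per weight. We show that the optimal order, for a fixed step size and the same architecture, is $m/N^L$. For infinite alphabets we prove a full-network bound that holds for all weights and data and whose constant is exact. We then attain the order $m/N^L$ in polynomial time with ternary weights, at every depth $L\ge2$ for well-conditioned data and at every depth $L\ge8$ with no conditioning assumption. If the step size is also tuned, ternary weights achieve $m^4/N^{2L-4}$ up to logarithmic factors on arbitrary data, while no step size gives an order below $m^2/N^{2L}$ in general.
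\end{abstract}
\maketitle

\section{Introduction}
The cost of storing and evaluating a deep neural network grows with the number of bits in its weights. Quantization lowers this cost by restricting the weights to a small alphabet. In post-training quantization the network is already trained, and a small calibration set is used to choose quantized weights that reproduce its outputs.

Most provable methods treat one layer at a time, and their guarantees deteriorate as layers are added. In this paper we determine the smallest calibration error that can be guaranteed for a whole network. We find that every layer reduces the relative square error by a factor proportional to its width.

\subsection{Related work}
Let $X\in\R^{m\times N_0}$ be the calibration data, let $\Phi$ be an $L$-layer ReLU network with widths $N_0,\dots,N_L$, and let $\wt\Phi$ be a network of the same architecture whose weights are multiples of a step size $\delta$. For one layer and random data, greedy path following quantization (GPFQ) \cite{LS,ZZS} has relative square error of order $m\log N_0/N_0$, as does the method of Maly and Saab \cite{MS}.

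Zhang and Saab \cite{ZS} introduced a stochastic version of GPFQ, called SPFQ, and gave the first bounds for entire networks. With an infinite alphabet, their Corollary 3.4(a) states that, with high probability,
\begin{equation}\label{eq:ZS}
\max_j\|\Phi(X)_j-\wt\Phi(X)_j\|_2\le\sum_{i=0}^{L-1}(2\pi\alpha m\delta^2)^{\frac{L-i}2}\Bigl(\prod_{k=i}^{L-1}\log N_k\Bigr)^{\frac12}\max_j\|X^{(i)}_j\|_2 .
\end{equation}
Here $X^{(i)}$ holds the activations of layer $i$, subscripts denote columns, and $\alpha\ge1$ controls the failure probability. For standard Gaussian weights and widths between $N\ge2m$ and $N_{\max}$, they deduce
\begin{equation}\label{eq:ZSrel}
\Err:=\frac{\|\Phi(X)-\wt\Phi(X)\|_F^2}{\E_\Phi\|\Phi(X)\|_F^2}\lesssim\frac{m(\log N_{\max})^{L+1}}{N}.
\end{equation}
If the data and activations are well conditioned, they obtain the same bounds with on the order of $\log\log N_{\max}$ bits per weight.

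Later work gives layerwise guarantees for one-bit alphabets \cite{HZS} and for OPTQ and Qronos \cite{ZZCS}, generalization bounds \cite{GS}, and layerwise lower bounds \cite{SZZ}. Guo \cite{Guo} compares layerwise schemes with and without error compensation. To our knowledge, the power of $N$ in \eqref{eq:ZSrel} has not been improved.

In approximation theory, depth is known to compensate for low precision when the architecture may be enlarged \cite{GL,OSB,Sol}. Similarly, linear computation coding approximates a matrix by a product of coarse matrices \cite{MGB}. Our architecture is prescribed, but we use the same principle to build large coefficients from small weights. We also borrow the rounding step of Beck and Fiala \cite{BF} (see also \cite{MS}), the randomized Hadamard transform \cite{AC}, and two devices from the memorization literature: gating a linear function by a difference of two ReLUs \cite{BELM}, and projecting the data onto a line \cite{VYS}.

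\subsection{Contributions and organization}
The rounding error of a neuron is proportional to the size of its inputs, and in a Gaussian network that size grows by about $\sqrt N$ per layer. In Section~\ref{sec:alg} we propose to reserve some neurons in each layer to carry features that remain as small as the original data.

In Section~\ref{sec:inf} we prove that, for all weights and data, hidden widths of at least $2m$ allow one to replace \eqref{eq:ZS} by
\begin{equation}\label{eq:main}
\max_j\|\Phi(X)_j-\wt\Phi(X)_j\|_2\le\tfrac12\,\delta^L\sqrt m\,\max_j\|X_j\|_2 .
\end{equation}
The right side is smaller than the single term $i=0$ of \eqref{eq:ZS}. An analogous bound holds in every hidden layer, and all but an $O(m/N)$ fraction of the weights may be taken from any other quantizer. For Gaussian weights, and data whose columns have comparable norms, \eqref{eq:main} improves \eqref{eq:ZSrel} to
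\begin{equation}\label{eq:mainrel}
\Err\lesssim\frac{m}{N^L}.
\end{equation}

In Section~\ref{sec:fin} we obtain \eqref{eq:mainrel} with the alphabet $\{0,\pm\delta\}$ whenever $N\ge Cm(\log N_{\max})^{L+1}$, which is the range where \eqref{eq:ZSrel} is informative. This holds for $L\ge2$ if $X$ is well conditioned, and for $L\ge8$ without that assumption. In the second case the running time is linear in the number of weights, as for SPFQ. For $L\ge4$, tuning $\delta$ gives $\Err\lesssim m^4(\log N_{\max})^{2L+1}/N^{2L-4}$ for every $X$. Corollary~\ref{cor:ternary} has the precise statements.

Finally, Section~\ref{sec:lower} shows that the constant in \eqref{eq:main} and, at a fixed step size, the order in \eqref{eq:mainrel} cannot be improved. As in \cite{ZS}, errors are measured on the calibration data and activations are not quantized. Unlike the arguments there, ours rely on the activation being the ReLU.

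\section{Multiscale Quantization Algorithm}\label{sec:alg}
We first fix notation and then describe the algorithm for infinite alphabets.

\subsection{Notation and Preliminaries}
We write $a\lesssim b$ for $a\le Cb$, where $C$ may depend on $L$ and on parameters declared fixed, but not on the data or the widths. Running times count arithmetic operations. The column space of $B$ is $\col(B)$. A matrix or linear combination is \emph{ternary} if its coefficients lie in $\{0,\pm1\}$.

\subsubsection{Networks and alphabets}
Let $\rho(x)=\max\{0,x\}$ act entrywise. Following \cite{ZS}, we consider networks without biases, with weights $W^{(i)}\in\R^{N_{i-1}\times N_i}$ and activations
\[
X^{(0)}=X,\qquad X^{(i)}=\rho(X^{(i-1)}W^{(i)}),\qquad \Phi(X)=X^{(L)}.
\]
We write $\Phi=\rho\circ f$, so that $f_j$ is the $j$-th pre-activation of the last layer. The quantized network $\wt\Phi$ has activations $\wt X^{(i)}$ and weights $Q^{(i)}$ with entries in
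\[
\A_\infty^\delta=\delta\Z\qquad\text{or}\qquad\A_K^\delta=\{k\delta:k\in\Z,\ |k|\le K\}.
\]
These networks are positively homogeneous, and multiplying all weights by $\delta$ multiplies the output by $\delta^L$. We set
\[
N=\min_{0\le i<L}N_i,\qquad N_{\max}=\max_{0\le i\le L}N_i,\qquad\Pi=\prod_{i=0}^{L-1}N_i .
\]
We call $\Phi$ \emph{Gaussian} if its weights are independent $\mathcal N(0,1)$ variables.

\subsubsection{Data}
The matrix $X$ is deterministic, with rows $x_1,\dots,x_m$. Zero rows cause no error, so we assume there are none. Define
\[
\xi=\max_j\|X_j\|_2,\qquad\mu=\frac{N_0\xi^2}{\|X\|_F^2},\qquad\kappa^2=\frac{N_0\xi^2}{m\,\sigma_m(X)^2},
\]
where $\sigma_m$ is the $m$-th singular value and $\kappa$ is used only when $X$ has rank $m$. One always has $1\le\mu\le N_0$, and $\mu\lesssim1$ if the columns have comparable norms. Moreover $\kappa\le\sqrt\mu\,\sigma_1(X)/\sigma_m(X)$.

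\subsection{A two-phase pipeline}
Start from any network $\Psi$ with weights $P^{(i)}$ in $\A_\infty^\delta$, for example the entrywise rounding of $\Phi$. In each hidden layer choose a set $R_i$ of $2m$ \emph{reserved} neurons. Let $R_L=\emptyset$, and let $R_0$ index columns of $X$ that form a basis of $\col(X)$.

Algorithm~\ref{alg} maintains a matrix $B$ of short vectors spanning the current activations, and an integer matrix $E$ that reads them off the reserved neurons. Phase I uses $B$ to correct the unreserved neurons of the next layer. Phase II carries $B$ through the nonlinearity. Both subroutines are given in Section~\ref{sec:inf}.

\begin{algorithm}[ht]
\caption{Quantization with reserved neurons}\label{alg}
\DontPrintSemicolon
\KwIn{Networks $\Phi$ and $\Psi$, data $X$, sets $R_0,\dots,R_L$}
Let $E$ have columns $e_k$, $k\in R_0$, and let $B=XE$\;
\For{$i=1$ \KwTo $L$}{
\textbf{Phase I}: For each $j\notin R_i$, solve $\delta^iBc=X^{(i-1)}W^{(i)}_j-\wt X^{(i-1)}P^{(i)}_j$, round $c$ to $q$ by Lemma~\ref{lem:round}, and set $Q^{(i)}_j=P^{(i)}_j+\delta Eq$\;
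\textbf{Phase II} (if $i<L$): For each $y$ among $X^{(i-1)}W^{(i)}_j$, $j\le N_i$, and $\wt X^{(i-1)}Q^{(i)}_j$, $j\notin R_i$, obtain $D_y$ and $v_y$ from Lemma~\ref{lem:gate}. Select from the vectors $D_yB_t$ a basis $B'$ of their span. For each selected pair $(y,t)$, give two new neurons $k,k'\in R_i$ the weights $\delta E(v_y+e_t)$ and $\delta Ev_y$, and let $e_k-e_{k'}$ be the corresponding column of $E'$. Give unused reserved neurons zero weights, and replace $(B,E)$ by $(B',E')$\;
}
\KwOut{Quantized network $\wt\Phi$}
\end{algorithm}

\section{Error Bounds with Infinite Alphabets}\label{sec:inf}
We analyze the two phases separately and then combine them. The first lemma is standard.

\begin{lemma}[Rounding error]\label{lem:round}
Let $B\in\R^{m\times s}$ have columns of norm at most $\xi$, and let $c\in\R^s$. One can compute $q\in\Z^s$ with $\|q-c\|_\infty\le1$ and $\|B(c-q)\|_2\le\frac12\sqrt m\,\xi$.
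\end{lemma}
\begin{proof}
While $c$ has more than $m$ non-integer coordinates, move it along a nonzero vector of $\ker B$ supported on them until one becomes an integer. This preserves $Bc$ and keeps each coordinate between its original floor and ceiling. Round the remaining coordinates one at a time, up or down, whichever makes the accumulated error $u\in\R^m$ shorter. An unbiased random choice would increase $\|u\|_2^2$ by at most $\xi^2/4$ in expectation, so the better choice does no worse. There are at most $m$ such steps.
\end{proof}

\begin{lemma}[Exact gates]\label{lem:gate}
Let $B\in\R^{m\times s}$ and $y\in\col(B)$. One can compute a diagonal $0/1$ matrix $D$ and $v\in\Z^s$ such that $\rho(z)=Dz$ for $z=y$, for $z=Bv$, and for $z=B(v+e_t)$, $1\le t\le s$.
\end{lemma}
\begin{proof}
Zero rows of $B$ impose no condition, so discard them. Write $y=Bc$ and choose $g$ such that $Bg$ has no zero entry, as almost every $g$ does. For small $\epsilon>0$ and $c'=c+\epsilon g$, the vector $Bc'$ has no zero entry and has the sign of $y$ wherever $y$ is nonzero. Let $D$ indicate its positive entries, so that $\rho(y)=Dy$. Let $v=\lfloor Mc'\rfloor$. The vectors $Bv$ and $B(v+e_t)$ differ from $MBc'$ by at most $2\max_a\sum_t|B_{at}|$ in each entry. Hence they have the signs of $Bc'$ once $M$ is large.
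\end{proof}

Together these lemmata give a bound for all layers at once.

\begin{theorem}\label{thm:inf}
Let $\Phi$, $\Psi$ and $X$ be arbitrary as above, with $N_i\ge2m$ for $1\le i<L$. Algorithm~\ref{alg} runs in polynomial time and returns weights in $\A_\infty^\delta$ such that
\begin{equation}\label{eq:layer}
\|X^{(i-1)}W^{(i)}_j-\wt X^{(i-1)}Q^{(i)}_j\|_2\le\tfrac12\,\delta^i\sqrt m\,\xi\qquad\text{for }1\le i\le L,\ j\notin R_i.
\end{equation}
In particular, \eqref{eq:main} holds. Moreover, $Q^{(i)}_{kj}=P^{(i)}_{kj}$ whenever $k\notin R_{i-1}$ and $j\notin R_i$.
\end{theorem}
\begin{proof}
We show by induction that, at the start of iteration $i$,
\begin{enumerate}
\item[(i)] $B$ has at most $m$ columns, each of norm at most $\xi$;
\item[(ii)] $E$ is an integer matrix whose rows outside $R_{i-1}$ vanish, and $\wt X^{(i-1)}E=\delta^{i-1}B$;
\item[(iii)] all columns of $X^{(i-1)}$ and $\wt X^{(i-1)}$ lie in $\col(B)$.
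\end{enumerate}
This is clear for $i=1$. Assume it for $i$. By (iii), the system in Phase I has a solution. By (ii), $Q^{(i)}_j$ has entries in $\delta\Z$, agrees with $P^{(i)}_j$ outside $R_{i-1}$, and satisfies
\[
X^{(i-1)}W^{(i)}_j-\wt X^{(i-1)}Q^{(i)}_j=\delta^iB(c-q).
\]
Thus \eqref{eq:layer} follows from (i) and Lemma~\ref{lem:round}.

Now let $i<L$. Every $y$ in Phase II lies in $\col(B)$ by (iii). The basis $B'$ has at most $m$ columns, so $2m$ reserved neurons suffice, and $\|D_yB_t\|_2\le\xi$ gives (i). By (ii) and Lemma~\ref{lem:gate}, the two neurons assigned to $(y,t)$ have activations
\[
\delta^iD_yB(v_y+e_t)\qquad\text{and}\qquad\delta^iD_yBv_y .
\]
Their difference is $\delta^iD_yB_t$, which gives (ii), and both lie in $\col(D_yB)\subseteq\col(B')$. Every other nonzero column of $X^{(i)}$ or $\wt X^{(i)}$ equals $\rho(y)=D_yy\in\col(D_yB)$ for one of the listed $y$. This gives (iii) and completes the induction. Finally, \eqref{eq:main} follows from \eqref{eq:layer} with $i=L$, since $\rho$ is $1$-Lipschitz.
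\end{proof}

\paragraph{\bf Remarks on the error bounds.}
The bound \eqref{eq:layer} involves neither the weights nor the hidden activations, and no error is inherited from earlier layers. The price is that weights attached to reserved neurons can be large. We remove this defect in Section~\ref{sec:fin}. To compare with \eqref{eq:ZSrel}, we pass to the relative error.

\begin{corollary}\label{cor:inf}
If $\Phi$ is Gaussian and \eqref{eq:main} holds, then
\[
\Err\le\frac{(2\delta^2)^L\mu m}{4\,\Pi}\le\frac{(2\delta^2)^L\mu m}{4N^L}.
\]
\end{corollary}
\begin{proof}
The numerator of $\Err$ is at most $N_L\delta^{2L}m\xi^2/4$. By Lemma~\ref{lem:gauss}(a), the denominator is $\|X\|_F^2\prod_{i=1}^L(N_i/2)=2^{-L}N_L\Pi\xi^2/\mu$.
\end{proof}

\section{Error Bounds with Finite Alphabets}\label{sec:fin}
We now use the alphabet $\A_1^\delta=\{0,\pm\delta\}$. Large coefficients are no longer available, so the reserved neurons will carry features at geometrically spaced scales, and the output layer will select one digit per scale.

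Throughout this section, $\Psi=\rho\circ\psi$ is a network with weights in $\A_1^\delta$ in which $n$ neurons of every hidden layer are \emph{idle}, meaning that their incoming and outgoing weights vanish. One may take $\Psi=0$ and $n=N$. Let $r=f-\psi$ be the residual. We build a ternary network on the idle neurons whose last pre-activation approximates $r/\delta^L$ on the data, multiply its weights by $\delta$, and insert it into $\Psi$. We call the resulting network $\wt\Phi$ a \emph{completion} of $\Psi$. Since $\rho$ is $1$-Lipschitz, it is enough to bound errors in the last pre-activation.

\subsection{Well-conditioned data}
When $X$ has full row rank, the inserted network can be linear.

\begin{theorem}\label{thm:cond}
Let $L\ge2$ and let $X$ have rank $m$. Suppose that $s$ is a power of two and that, with $\ell=(L-1)\log_2s$,
\begin{gather}
16\kappa^2m\log(2m)\le s\le\min\{N_0,\,n/(8\ell)\},\label{eq:c1}\\
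8\kappa^2m\log(4sN_L)\max_j\|r_j(X)\|_2^2\le\delta^{2L}\xi^2\ell^2s^{L+1}.\label{eq:c2}
\end{gather}
Then a completion of $\Psi$ satisfying \eqref{eq:main} can be computed in expected polynomial time.
\end{theorem}
\begin{proof}
\emph{Step 1: choosing columns.} We use the matrix Chernoff inequality \cite[Remark 5.3]{Tropp}. If $Y$ is a sum of independent positive semidefinite $m\times m$ matrices of norm at most $\xi^2$ and $\omega=\lambda_{\min}(\E Y)$, then $\prob(\lambda_{\min}(Y)\le\omega/2)\le me^{-\omega/(8\xi^2)}$.

Split the columns of $X$ into $s$ nonempty groups of size at most $2N_0/s$. Form $F\in\R^{m\times s}$ by drawing one column from each group, uniformly and independently. For $Y=FF^\top$ we have $\E Y\succeq\frac s{2N_0}XX^\top$, so $\omega\ge s\xi^2/(2m\kappa^2)$. By \eqref{eq:c1}, with probability at least $1/2$,
\begin{equation}\label{eq:F}
\sigma_m(F)^2\ge\frac{s\xi^2}{4m\kappa^2}.
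\end{equation}
Resample until this holds. Let $c^{(j)}$ be the least-norm solution of $\delta^LFc=r_j(X)$.

\emph{Step 2: the hidden layers.} For $1\le k\le\log_2s$, let
\[
T_k=I_{2^{k-1}}\otimes\begin{pmatrix}1&1\\1&-1\end{pmatrix}\otimes I_{s/2^k}.
\]
Each product $T_1\cdots T_k$ is ternary, and the full product is a symmetric $\pm1$ matrix $H$ with $H^2=sI$. Let $S$ be a diagonal sign matrix, chosen below. Let $M_1,\dots,M_\ell$ consist of $L-1$ consecutive blocks $T_1,\dots,T_{\log_2s}$, with $T_1$ replaced by $ST_1$ in the last block. Put $B_0=I$ and $B_k=M_1\cdots M_k$, so that $B_\ell=H^{L-2}SH$. Each $M_k^{-1}=M_k^\top/2$ has exactly two nonzero entries per row, equal to $\pm1/2$. It therefore maps $2\Z^s$ into $\Z^s$ and does not increase the $\ell_\infty$ norm.

A layer \emph{stores} $y\in\R^m$ if it has two neurons with activations $\rho(y)$ and $\rho(-y)$. The next layer can then form any ternary combination of stored vectors. Let hidden layer $i$ store the columns of $FB_k$ for $0\le k\le i\log_2s$. This is possible because each of these matrices is either stored in the previous layer or equals $FB_{(i-1)\log_2s}$ times a ternary matrix. For $i=1$ we use that $F$ consists of distinct input coordinates. In layer $L-1$, store $FB_\ell$ a total of $3\ell$ times. No layer uses more than $8\ell s\le n$ neurons.

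\emph{Step 3: choosing the signs.} We have $B_\ell^{-1}c^{(j)}=s^{-1}HSv$, where $v=H^{-(L-2)}c^{(j)}$ has norm $s^{-(L-2)/2}\|c^{(j)}\|_2$. For uniformly random $S$, Hoeffding's inequality and a union bound over $sN_L$ entries show that, with probability at least $1/2$,
\begin{equation}\label{eq:flat}
\|B_\ell^{-1}c^{(j)}\|_\infty^2\le2\log(4sN_L)\,s^{-L}\|c^{(j)}\|_2^2\le\ell^2\qquad\text{for all }j.
\end{equation}
The second inequality uses \eqref{eq:F} and \eqref{eq:c2}. Resample until \eqref{eq:flat} holds.

\emph{Step 4: the output layer.} Fix $j$ and apply Lemma~\ref{lem:round} to $F$ and $c^{(j)}$ to get $q_0\in\Z^s$. For $0\le k<\ell$, let $\varepsilon_k\in\{0,1\}^s$ be congruent to $q_k$ modulo $2$, and let $q_{k+1}=M_{k+1}^{-1}(q_k-\varepsilon_k)\in\Z^s$. Telescoping gives
\[
Fq_0=\sum_{k<\ell}FB_k\varepsilon_k+FB_\ell q_\ell,\qquad
q_\ell=B_\ell^{-1}q_0-\sum_{k<\ell}M_\ell^{-1}\cdots M_{k+1}^{-1}\varepsilon_k .
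\]
By \eqref{eq:flat} and $\|q_0-c^{(j)}\|_\infty\le1$, the second identity yields $\|q_\ell\|_\infty\le2\ell+1\le3\ell$. The first then expresses $Fq_0$ as a ternary combination of the vectors stored in layer $L-1$. Use it as output $j$. The error is $\delta^L\|F(c^{(j)}-q_0)\|_2\le\frac12\delta^L\sqrt m\,\xi$.
\end{proof}

\subsection{Arbitrary data}
Now the rows of $X$ may be linearly dependent or arbitrarily close to each other. We reduce the problem to one dimension, where the next lemma applies.

\begin{lemma}\label{lem:path}
Let $\tau_1,\dots,\tau_m\in\R$ and let $A$ be a positive integer. There is a set $T\subset\Z$ with $|T|\le4m\log_2(8A)$ and $\max_{k\in T}|k|\le\max_a|\tau_a|+A+1$ that has the following property. If $y\in[-A,A]^m$ and $|y_a-y_{a'}|\le|\tau_a-\tau_{a'}|$ for all $a,a'$, then some function
\[
g(\tau)=\sum_{k\in T}c_k\,\rho(\tau-k),\qquad c_k\in\{0,\pm1,\pm2\},\qquad\sum_{k\in T}c_k=0,
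\]
satisfies $|g(\tau_a)-y_a|\le1$ for all $a$, and $\sup|g|\le2\|y\|_\infty$.
\end{lemma}
\begin{proof}
Let $T_0$ consist of the integers $\lfloor\tau_a\rfloor$ and $\lfloor\tau_a\rfloor+1$, and let $T_1=T_0\cup\{\min T_0-A,\max T_0+A\}$. For consecutive points $k<k'$ of $T_1$, put $w=\min\{k'-k,2A\}$ and insert $k+w$ and the points $k+2^i-1$ with $1\le2^i\le w$. Call the resulting set $T$. Then
\[
|T|\le(2m+1)\log_2(8A)+1\le4m\log_2(8A).
\]
With $h=\lfloor\log_2w\rfloor$, the interval $[k,k+w]$ is cut into pieces of lengths $1,2,\dots,2^{h-1}$ and $w-2^h+1\le2^h$. Every integer in $[0,w]$ is the sum of a subset of these lengths.

Let $\phi$ interpolate the points $(\tau_a,y_a)$ linearly and be constant beyond the extreme ones. It is $1$-Lipschitz and $|\phi|\le\|y\|_\infty$. Define $g=\lfloor\phi+\frac12\rfloor$ on $T_0$ and $g=0$ on $T_1\setminus T_0$. Rounding is monotone and commutes with integer shifts, and $|g|\le A$, so $|g(k')-g(k)|\le w$ for consecutive points of $T_1$. Extend $g$ to $[k,k']$ by using the slope $\operatorname{sign}(g(k')-g(k))$ on pieces of total length $|g(k')-g(k)|$ and slope zero elsewhere. Set $g=0$ outside $[\min T,\max T]$.

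The function $g$ has compact support, knots in $T$, and slopes in $\{0,\pm1\}$. So it has the stated form, with $c_k$ the change of slope at $k$. It is monotone between consecutive points of $T_1$, and $|\lfloor u+\frac12\rfloor|\le2|u|$ for all $u$, so $\sup|g|\le2\|y\|_\infty$. Finally, $g$ is affine on $[\lfloor\tau_a\rfloor,\lfloor\tau_a\rfloor+1]$. With $u=\tau_a-\lfloor\tau_a\rfloor$, this gives $|g(\tau_a)-\phi(\tau_a)|\le\frac12+2u(1-u)\le1$.
\end{proof}

Our networks have no biases, so the shifts by $k$ must be multiples of a homogeneous function. Set $p=\lceil22\log(2m)\rceil$. A \emph{gauge} is a function $b(x)=\|Vx\|_1$, where $V$ is ternary with at most $p$ rows, such that $b(x_a)>0$ for all $a$. Lemmas~\ref{lem:sign} and~\ref{lem:gauge} construct, from $X$ alone, gauges $b_1$ and $b_2$ with
\begin{gather}
b_1(x_a)\ge\|x_a\|_\infty\ \text{ for all }a,\qquad\|b_1(X)\|_2\le19\sqrt m\,\xi,\label{eq:b1}\\
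\tfrac p{50}\|x_a\|_2\le b_2(x_a)\le2p\|x_a\|_2\ \text{ for all }a.\label{eq:b2}
\end{gather}

\begin{theorem}\label{thm:arb}
Let $L\ge3$, let $b$ be a gauge, and put $z_0=0$ and $z_a=x_a/b(x_a)$. Let $\lambda,\nu$ be positive integers such that, for all $j$ and $0\le a,a'\le m$,
\begin{equation}\label{eq:lip}
\|z_a\|_2\le\nu,\qquad|r_j(z_a)-r_j(z_{a'})|\le\lambda\delta^L\|z_a-z_{a'}\|_2 .
\end{equation}
Set $d=\lfloor n/(4pL)\rfloor$ and suppose that
\begin{equation}\label{eq:room}
8m\log_2(8\lambda\nu)\le n,\qquad202\,m^2p\lambda\nu\le d^{L-2}.
\end{equation}
Then one can compute, in expected time $O(m\sum_iN_{i-1}N_i)$, a completion of $\Psi$ such that for all $j$
\begin{align}
|\Phi(x_a)_j-\wt\Phi(x_a)_j|&\le\delta^Lb(x_a)&&\text{for }1\le a\le m,\label{eq:entry}\\
|\Psi(x)_j-\wt\Phi(x)_j|&\le2b(x)\max_a|r_j(z_a)|&&\text{for all }x\in\R^{N_0}.\label{eq:off}
\end{align}
\end{theorem}
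\begin{proof}
\emph{Step 1: an integer projection.} By Lemma~\ref{lem:sign}, we can find $U\in\{\pm1\}^{p\times N_0}$ such that $\frac p{50}\|v\|_2\le\|Uv\|_1\le2p\|v\|_2$ for all $v=z_a-z_{a'}$ with $0\le a'<a\le m$. Draw $\gamma$ uniformly from $\{1,\dots,100\lambda m^2\}^p$ and put $t(x)=\langle\gamma,Ux\rangle$.

For a nonzero $v$ as above, some $i$ has $|(Uv)_i|\ge\|v\|_2/50$. Given the other entries of $\gamma$, the event $|t(v)|<\lambda\|v\|_2$ confines $\gamma_i$ to an open interval of length at most $100\lambda$. Its probability is thus at most $m^{-2}$. So, with probability at least $1/2$, the numbers $\tau_a=t(z_a)$ satisfy
\[
|\tau_a-\tau_{a'}|\ge\lambda\|z_a-z_{a'}\|_2\qquad\text{for }1\le a,a'\le m.
\]
Resample until this holds. We also have $|\tau_a|\le\|\gamma\|_\infty\|Uz_a\|_1\le200m^2p\lambda\nu$.

\emph{Step 2: the correction.} By \eqref{eq:lip}, Lemma~\ref{lem:path} applies with $A=\lambda\nu$ and $y_a=r_j(z_a)/\delta^L$. It gives one set $T$, with $|k|\le202m^2p\lambda\nu$ for $k\in T$, and for each $j$ a function $g_j$ with coefficients $c_{jk}$. Define
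\[
G_j(x)=\sum_{k\in T}c_{jk}\,\rho\bigl(t(x)-kb(x)\bigr).
\]
If $b(x)>0$, then $G_j(x)=b(x)g_j(t(x)/b(x))$. If $b(x)=0$, then $G_j(x)=0$ because $\sum_kc_{jk}=0$. Since $r_j(x_a)=b(x_a)r_j(z_a)$, the network with last pre-activations $\psi_j+\delta^LG_j$ satisfies \eqref{eq:entry} and \eqref{eq:off}.

\emph{Step 3: realizing the correction.} Consider the at most $4p$ functions $h(x)=\rho(\pm\langle u,x\rangle)$, where $u$ is a row of $U$ or $V$. For each of them, let layer $i\le L-2$ contain $d$ copies of each of $h,dh,\dots,d^{i-1}h$. Every integer in $[0,d^i]$ has a base-$d$ expansion with $i$ digits in $\{0,\dots,d\}$. Hence $ch$ is a ternary combination of layer $i$ for every integer $|c|\le d^i$. In particular, layer $i+1$ can be built from layer $i$, because $\rho$ fixes nonnegative functions. These layers use at most $4pLd\le n$ neurons each.

By \eqref{eq:room}, each $t-kb$ with $k\in T$ is a combination of the functions $h$ with integer coefficients of size at most $d^{L-2}$. So layer $L-1$ can contain two copies of each $\rho(t-kb)$, using $2|T|\le n$ neurons. Each $G_j$ is a ternary combination of these.

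The running time is dominated by the forward passes and by checking $O(m^2)$ pairs in an expected constant number of trials. A trial costs $O(m^2(N_0+p)+mpN_0)$, which is within the stated bound because $m,p\le n$.
\end{proof}

Inequality \eqref{eq:off} controls the change made to $\Psi$ at every input in terms of the calibration error of $\Psi$. Few idle neurons are needed. Suppose that $\delta=1$, $L\ge10$, all widths equal $N\ge Cm\log^2N$ with $C$ large, and the weight matrices of $\Phi$ and $\Psi$ have operator norm $O(\sqrt N)$. With $b=b_1$ one can take $\lambda\nu\lesssim N^{(L+1)/2}$, and \eqref{eq:room} holds already for $n=\lceil N/\log N\rceil$.

\subsection{Gaussian weights}
We now verify the hypotheses of both theorems for Gaussian networks. The step size in parts (a) and (b) below is simply $\theta$ when the widths are equal.

\begin{corollary}\label{cor:ternary}
Fix $L\ge2$ and $\alpha,\theta>0$. There is $C=C(L,\alpha,\theta)$ with the following property. Let $\Phi$ be Gaussian, let $N\ge3$, and suppose that $N\ge Cm(\log N_{\max})^{L+1}$. In each case below, with probability at least $1-N_{\max}^{-\alpha}$, one can compute in expected polynomial time a network with weights in $\{0,\pm\delta\}$ and the stated error.
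\begin{enumerate}
\item[(a)] If $N\ge C\kappa^2m(\log N_{\max})^{L+1}$ and $\delta=\theta(\Pi/N^L)^{1/(2L)}$, then $\Err\le\frac14(2\theta^2)^L\mu m/N^L$.
\item[(b)] If $L\ge8$, $N_0\le N^L$ and $\delta$ is as in (a), then $\Err\le361(2\theta^2)^L\mu m/N^L$.
\item[(c)] If $L\ge4$, then for a step size depending only on $\alpha$, $m$ and the widths,
\[
\Err\le C\,\frac{m^4(\log N_{\max})^{2L+1}}{N^{2L-4}}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Take $\Psi=0$ and $n=N$, so that $r=f$. Let $z_0=0$. Let $z_a$ be $x_a$, $x_a/b_1(x_a)$ or $x_a/b_2(x_a)$ in cases (a), (b) or (c), respectively. These points are independent of $\Phi$. Apply Lemma~\ref{lem:gauss}(b) with $\beta^2=2(\alpha+5)\log N_{\max}$. For large $C$, with probability at least $1-N_{\max}^{-\alpha}$, every $f_j$ is $\Lambda$-Lipschitz on these points, where
\[
\Lambda=2^{L-1}\beta\sqrt{\Pi/N_0}.
\]
We work on this event and note that $p\lesssim\log N_{\max}$.

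(a) Let $s$ be the largest power of two with $8(L-1)s\log_2s\le N$. Then $s\asymp N/\log N$ and $\ell\asymp\log N$, so \eqref{eq:c1} holds for large $C$. Since $\|f_j(X)\|_2^2\le\Lambda^2N_0\xi^2$, the left side of \eqref{eq:c2} is $\lesssim\kappa^2m\Pi\xi^2(\log N_{\max})^2$. The right side is $\gtrsim\Pi\xi^2N/(\log N)^{L-1}$. Thus Theorem~\ref{thm:cond} applies, and Corollary~\ref{cor:inf} gives the bound.

(b) By \eqref{eq:b1}, we may take $\nu=\lceil\sqrt{N_0}\rceil$ and $\lambda=\lceil\Lambda/\delta^L\rceil$. As $N_0\le N^L$, we have $\lambda\nu\lesssim N^{L/2}\sqrt{\log N_{\max}}$, which gives the first condition in \eqref{eq:room}. The second holds for large $C$ because $L-2\ge L/2+2$ and hence
\[
\frac{m^2p\lambda\nu}{d^{L-2}}\lesssim\frac{m^2(\log N_{\max})^{L}}{N^2}.
\]
By \eqref{eq:entry} and \eqref{eq:b1}, inequality \eqref{eq:main} holds with $19$ in place of $\frac12$. Conclude as in Corollary~\ref{cor:inf}.

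(c) Since $p\ge16$, \eqref{eq:b2} allows $\nu=4$. Take $\lambda=\lfloor d^{L-2}/(808m^2p)\rfloor$ and $\delta=(\Lambda/\lambda)^{1/L}$. For $L\ge4$ and large $C$, we have $1\le\lambda\le N^L$ and $\lambda\gtrsim N^{L-2}/(m^2p^{L-1})$, and \eqref{eq:room} holds. By \eqref{eq:entry} and \eqref{eq:b2},
\[
\|\Phi(X)-\wt\Phi(X)\|_F^2\le4p^2N_L\Lambda^2\lambda^{-2}\|X\|_F^2 .
\]
Lemma~\ref{lem:gauss}(a) then gives $\Err\lesssim p^2\lambda^{-2}\log N_{\max}$, and the claim follows.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
The following bounds apply to every quantized network of the given architecture, however it is found.

\begin{theorem}\label{thm:lower}
Let $m$ divide $N_0$ and let $X=I_m\otimes(1,\dots,1)\in\R^{m\times N_0}$, so that $\xi=\mu=\kappa=1$. Let $\delta>0$ and $K\ge1$ be given. There is an absolute constant $c>0$ such that the following hold.
\begin{enumerate}
\item[(a)] For some $\Phi$, every $\wt\Phi$ with weights in $\A_\infty^\delta$ has $\max_j\|\Phi(X)_j-\wt\Phi(X)_j\|_2\ge\frac12\delta^L\sqrt m$.
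\item[(b)] Let $\Phi$ be Gaussian and $N\ge L$. With probability at least $c$, every $\wt\Phi$ with weights in $\A_\infty^\delta$ has $\Err\ge c\min\{1,(2\delta^2)^Lm/\Pi\}$.
\item[(c)] In the setting of (b), with probability at least $c$, every $\wt\Phi$ with weights in $\A_K^\delta$ has $\Err\ge c\,m^2/(K^L\Pi)^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $X$ is integral, all entries of $\wt\Phi(X)$ lie in $\mathcal G=\delta^L\Z$. For (a), choose $\Phi$ with constant positive weights, scaled so that all entries of $\Phi(X)$ equal $\delta^L/2$.

(b) Let $s_a$ be the norm of row $a$ of $X^{(L-1)}$. By Lemma~\ref{lem:gauss}(a),
\[
s^2:=\E s_a^2=\frac{\Pi}{2^{L-1}m},\qquad\E s_a^4\le e^5s^4,\qquad\E\|\Phi(X)\|_F^2=\tfrac12mN_Ls^2 .
\]
The Paley--Zygmund inequality gives $\prob(s_a^2\ge s^2/2)\ge e^{-5}/4$. Condition on hidden layers for which this event holds. Then $f_j(x_a)$ is a centered Gaussian whose density $\varphi$ is at most $1/s$. By unimodality, $\sum_{g\in\mathcal G}\varphi(g+u)\le\delta^{-L}+s^{-1}$ for every $u$. Integrating over $|u|\le\eta:=\min\{\delta^L,s\}/16$ gives the conditional bound
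\begin{equation}\label{eq:small}
\prob\bigl(\operatorname{dist}(f_j(x_a),\mathcal G)\le\eta\bigr)\le\tfrac14 .
\end{equation}
Hence $f_j(x_a)$ is positive and farther than $\eta$ from $\mathcal G$ with unconditional probability at least $c_0=e^{-5}/16$. The fraction of pairs $(a,j)$ with this property has mean at least $c_0$, so it is at least $c_0/2$ with probability at least $c_0/2$. On that event every $\wt\Phi$ has $\Err\ge c_0\eta^2/s^2$, which proves (b).

(c) Now the entries of $\wt\Phi(X)$ lie in $\mathcal G=\delta^L\{0,1,\dots,A\}$, where $A=K^L\Pi/m$. Since $|\mathcal G|\le2A$ and $\varphi\le1/s$, \eqref{eq:small} holds with $\eta=s/(16A)$. Conclude as before.
\end{proof}

Thus the constant in \eqref{eq:main} is exact, and Corollaries~\ref{cor:inf} and~\ref{cor:ternary}(a),(b) have the optimal order for their step sizes. For equal widths and a tuned ternary alphabet, the best power of $1/N$ lies between $2L-4$ and $2L$. We do not determine it exactly.

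We also leave open the optimal ternary rate for ill-conditioned data when $2\le L\le7$. For $L=2$, some restriction is needed in \eqref{eq:main}. On the segment $\{(1,u):0\le u\le1\}$ a ternary first layer is affine, so each output of $\wt\Phi$ is convex in $u$. A target with values $0,1,0$ at $u=0,\frac12,1$ therefore forces an error of at least $\frac12$, whatever the width and step size.

\appendix
\section{Useful Lemmata}
\subsection{Random signs}
Recall that $p=\lceil22\log(2m)\rceil$. Applied to the rows of $X$, the first lemma gives the gauge $b_2(x)=\|Ux\|_1$ in \eqref{eq:b2}.

\begin{lemma}\label{lem:sign}
Fix at most $m^2$ vectors in $\R^{N_0}$, and let $U$ be uniform on $\{\pm1\}^{p\times N_0}$. With probability at least $1/2$, each of these vectors $v$ satisfies $\frac p{50}\|v\|_2\le\|Uv\|_1\le2p\|v\|_2$.
\end{lemma}
\begin{proof}
Let $\|v\|_2=1$ and $Y=|\langle u,v\rangle|$ for a row $u$ of $U$. Since $\E Y^2=1$ and $\E Y^4\le3$, the Paley--Zygmund inequality gives $\prob(Y\ge\frac12)\ge\frac3{16}$. Also $\E e^Y\le2e^{1/2}$. Markov's inequality, applied to $e^{-4\|Uv\|_1}$ and $e^{\|Uv\|_1}$, yields
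\[
\prob\bigl(\|Uv\|_1<\tfrac p{50}\bigr)\le\Bigl(e^{2/25}\,\frac{13+3e^{-2}}{16}\Bigr)^p,\qquad
\prob\bigl(\|Uv\|_1>2p\bigr)\le(2e^{-3/2})^p .
\]
Both are at most $e^{-p/11}\le(2m)^{-2}$. A union bound finishes the proof.
\end{proof}

\begin{lemma}\label{lem:gauge}
A gauge satisfying \eqref{eq:b1} can be found in expected time $O(mN_0+m^2)$.
\end{lemma}
\begin{proof}
For each $a$, choose $j(a)$ with $|X_{a,j(a)}|=\|x_a\|_\infty$. Say that $u$ \emph{covers} $a$ if $|\langle u,x_a\rangle|\ge\|x_a\|_\infty$. Let $I$ be the set of indices not yet covered. Let $u$ have independent random signs on $\{j(a):a\in I\}$ and vanish elsewhere.

For $a\in I$, whatever the other signs are, at least one value of $u_{j(a)}$ covers $a$. So the expected fraction of $I$ covered is at least $1/2$, and this fraction is at least $1/4$ with probability at least $1/3$. Moreover $\E\|Xu\|_2^2\le|I|\xi^2$, so $\|Xu\|_2^2\le6|I|\xi^2$ with probability at least $5/6$. Both events hold with probability at least $1/6$. Resample until they do, append $u$ as a row of $V$, and repeat.

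After $i$ rounds we have $|I|\le(3/4)^im$, so there are at most $p$ rounds. The gauge $b_1(x)=\|Vx\|_1$ satisfies $b_1(x_a)\ge\|x_a\|_\infty$, and the triangle inequality gives
\[
\|b_1(X)\|_2\le\sqrt{6m}\,\xi\sum_{i\ge0}(3/4)^{i/2}\le19\sqrt m\,\xi .\qedhere
\]
\end{proof}

\subsection{Gaussian networks}
The last lemma collects the standard facts about random weights used above.

\begin{lemma}\label{lem:gauss}
Let $\Phi$ be Gaussian.
\begin{enumerate}
\item[(a)] For a fixed input $x$, the squared norm $Y_i$ of the activation vector in layer $i$ satisfies
\[
\E Y_i=\|x\|_2^2\prod_{k=1}^i\frac{N_k}2,\qquad\E Y_i^2=(\E Y_i)^2\prod_{k=1}^i\Bigl(1+\frac5{N_k}\Bigr).
\]
\item[(b)] Fix $z_0,\dots,z_m$ and $\beta>0$. With probability at least $1-m^2(Le^{-N/2}+2N_Le^{-\beta^2/2})$,
\[
|f_j(z_a)-f_j(z_{a'})|\le2^{L-1}\beta\sqrt{\Pi/N_0}\,\|z_a-z_{a'}\|_2\qquad\text{for all }j,a,a'.
\]
\end{enumerate}
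\end{lemma}
\begin{proof}
If $v$ is determined by the first $k-1$ layers, then conditionally on them $W^{(k)\top}v$ has the law of $\|v\|_2\,g$, where $g\sim\mathcal N(0,I_{N_k})$. Part (a) follows by induction, since $\|\rho(g)\|_2^2$ has mean $N_k/2$ and variance $5N_k/4$.

For (b), let $v$ be the difference of the activations of $z_a$ and $z_{a'}$. We have $\prob(\|g\|_2>2\sqrt{N_k})\le e^{-N_k/2}$, and $\rho$ is $1$-Lipschitz. So hidden layer $k$ multiplies $\|v\|_2$ by at most $2\sqrt{N_k}$, except with probability at most $e^{-N/2}$. In the last layer, $\prob(|\langle W^{(L)}_j,v\rangle|>\beta\|v\|_2)\le2e^{-\beta^2/2}$. Take a union bound over the layers, the outputs, and the at most $m^2$ pairs.
\end{proof}

\end{document}
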